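\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hL}{\widehat L}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Parameter-free conditional gradient sliding with unknown strong convexity and a strong Wolfe gap certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the complexity theorem of Nazari and Ouyang \cite{NO} for conditional gradient sliding with backtracking linesearch. Let $L$ be the Lipschitz constant of the gradient, $D$ the diameter of the feasible set, and $\kappa=LD^2/\eps$. Given good initial estimates of $L$ and $D$, their method certifies an objective error of $\eps$ with $\MO(\sqrt\kappa)$ gradient evaluations and $\MO(\kappa)$ linear optimizations. Our method receives only $\eps$ and a feasible point. Within the same two bounds it makes the strong Wolfe gap at most $\eps$: every point in the convex combination that it outputs is $\eps$-optimal for the linearized problem. If the objective happens to be $\mu$-strongly convex, the same method stops after $\MO(\sqrt{L/\mu}\log(2\kappa))$ gradient evaluations, still with $\MO(\kappa)$ linear optimizations. These are the orders previously obtained, for the objective error, by methods that know $\mu$. The feasible set is an arbitrary compact convex set.
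\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{eq:problem}
f^*:=\min_{x\in\X}f(x),
\end{align}
where $\X\subset\R^n$ is compact and convex with Euclidean diameter $D$, and $f$ is convex and differentiable with
\begin{align}\label{eq:L}
\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y},\quad\forall x,y\in\X .
\end{align}
Two operations are available. A \emph{gradient evaluation} returns $f(x)$ and $\nabla f(x)$ at a point $x\in\X$. A \emph{linear optimization} returns a minimizer $\LO(c)$ of $\ang{c,\cdot}$ over $\X$. For a target accuracy $\eps>0$ we write $\kappa:=LD^2/\eps$.

A projection-free method builds its answer as a convex combination of points returned by $\LO$. Let $\cP$ be the set of finitely supported weights $\lambda:\X\to[0,1]$ with $\sum_u\lambda(u)=1$. We call the points with $\lambda(u)>0$ the \emph{atoms} of $\lambda$, and put $\bar\lambda:=\sum_u\lambda(u)u$. There are three common measures of accuracy:
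\begin{align}\label{eq:gaps}
f(\bar\lambda)-f^*\ \le\ \max_{x\in\X}\ang{\nabla f(\bar\lambda),\bar\lambda-x}\ \le\ W(\lambda):=\max_{u:\,\lambda(u)>0}\ \max_{x\in\X}\ang{\nabla f(\bar\lambda),u-x}.
\end{align}
They are the objective error, the Wolfe gap, and the strong Wolfe gap, also called the pairwise gap \cite{LJ,KDP}. Our goal is $W(\lambda)\le\eps$, which can be checked with one operation of each kind.

Two small examples show what is involved. Take $\X=[0,1]$ and $f(x)=x+x^2/2$, and put weight $\theta\in(0,1)$ on $1$ and the rest on $0$. The first two measures in \eqref{eq:gaps} are $\MO(\theta)$, whereas $W=1+\theta$. Thus only $W$ notices a bad atom of small weight. One can delete such atoms, but this changes the gradient. From a Wolfe gap $\gamma$, deleting the atoms that are not $\eps$-optimal may move a weight of $\gamma/\eps$, and gives only $W\le\eps+LD^2\gamma/\eps$. This argument needs $\gamma\approx\eps/\kappa$, so it replaces $\kappa$ by $\kappa^2$ in any complexity bound.

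Next, take $f(x)=L\norm{x}^2/2$ on the standard simplex of $\R^{2m}$, with minimizer $x^*$. Any combination $y$ of at most $m$ vertices satisfies
\begin{align}\label{eq:simplex}
\norm{y-x^*}^2\ge\frac1{2m}\quad\text{and}\quad f(y)-f^*\ge\frac{LD^2}{8m}.
\end{align}
This is the known $\Omega(\kappa)$ lower bound on linear optimizations \cite{Jaggi,Lan}, and it shows that strong convexity does not lower their number. The example also exposes a difficulty in adapting to strong convexity. Projection-based methods test a guess of the modulus through the norm of the gradient mapping \cite{Nes13,LOZ}, which certifies accuracy $\eps$ when it is of order $\eps/D$. Here that norm is $L\norm{y-x^*}$, and bringing it down to $\eps/D$ takes $m\ge\kappa^2/4$ vertices.

The conditional gradient method \cite{FW,Jaggi} uses $\MO(\kappa)$ operations of each kind. Its away-step variants control $W$ at a rate of the same order, with one gradient evaluation per step \cite{KDP}. For the objective error, the conditional gradient sliding (CGS) method of Lan and Zhou \cite{LZ} keeps $\MO(\kappa)$ linear optimizations and needs only $\MO(\sqrt\kappa)$ gradient evaluations. If $f$ is $\mu$-strongly convex and $\mu$ is known, a restarted version needs $\MO(\sqrt{L/\mu}\log(2\kappa))$ of them.

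Nazari and Ouyang \cite{NO} added to CGS a linesearch for $L$ and a stopping test for the objective error. Their bounds \cite[Corollary 1]{NO} depend on the quality of initial guesses of $L$ and $D$, and do not improve under strong convexity. Ouyang and Squires \cite{OS} obtained a method that is universal over H\"older classes, with inner tolerances set from $D$. Zhao \cite{Zhao} attained both optimal counts in those classes when the parameters are known. Takahashi \cite{Tak} removed the linesearch and obtained linear convergence under local strong convexity. His restart length uses $\mu$, and he leaves its estimation as future work. Faster rates are known on polytopes \cite{CDLP,Garber} and on strongly convex sets \cite{Pok}. Among these methods, that of \cite{CDLP} is parameter-free and accelerates after a burn-in phase that depends on the polytope. Outside the projection-free setting, adaptation to unknown strong convexity or growth is studied in \cite{Nes13,LOZ,JTZ}.

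In this paper we propose CGS with a trust region on the weights (CGS-tr). It is given no estimate of $L$, $D$ or $\mu$. For $\kappa\ge1$, it stops with $W\le\eps$ after
\begin{align*}
\MO\Big(\min\Big\{\sqrt\kappa,\ \sqrt{L/\mu}\,\log(2\kappa)\Big\}\Big)\text{ gradient evaluations and }\MO(\kappa)\text{ linear optimizations},
\end{align*}
where $\mu=0$ is allowed and the constants are absolute. Theorem \ref{thm:main} also covers objectives that are strongly convex only near the solution. To our knowledge, two parts of this statement are new. One is that the complexity of CGS is attainable for the strong Wolfe gap. The other is that the strongly convex complexity of CGS is attainable without $\mu$, with no extra logarithmic factor in either count. The second is new even for the objective error.

\section{Proposed Algorithm}

We write $F(\lambda):=f(\bar\lambda)$ and measure distances between weights by
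\begin{align*}
d(\pi,\lambda):=\frac12\sum_u|\pi(u)-\lambda(u)|\in[0,1].
\end{align*}
The vector $\bar\pi-\bar\lambda$ is $d(\pi,\lambda)$ times a difference of two points of $\X$. Hence
\begin{align}\label{eq:dD}
\norm{\bar\pi-\bar\lambda}\le D\,d(\pi,\lambda).
\end{align}
Given a center $\lambda\in\cP$, a penalty $\sigma\ge0$ and a radius $r>0$, our subproblem is
\begin{align}\label{eq:sub}
\inf_{\pi\in\cB}\ \Phi(\pi):=F(\pi)+h(\pi),\qquad h(\pi):=\sigma d(\pi,\lambda),\quad \cB:=\{\pi\in\cP: d(\pi,\lambda)\le r\}.
\end{align}
The functions $F$ and $h$ and the set $\cB$ are convex, and $\Phi(\lambda)=F(\lambda)$. Algorithm \ref{alg:main} chooses the subproblems, and Algorithm \ref{alg:sub} works on them.

\begin{algorithm}[ht]
\caption{Conditional gradient sliding with a trust region on the weights (CGS-tr)}\label{alg:main}
\begin{algorithmic}
\State Given $y_0\in\X$ and $\eps>0$, let $\lambda$ be the unit weight at $v=\LO(\nabla f(y_0))$, and set $G=W(\lambda)$.
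\State If $G\le\eps$, output $\lambda$ and stop.
\State Set $\hL=\norm{\nabla f(v)-\nabla f(y_0)}/\norm{v-y_0}$ and $S=\lceil\log_2(G/\eps)\rceil$.
\For{pass $i=1,2,\ldots$}
\State Set $J=\lceil\log_2(2T)\rceil$, where $T$ is the number of linear optimizations made so far.
\For{level $j=S,S-1,\ldots,0$}
\State Set $\tau=2^j\eps$, \ $\rho=4^{-\lceil J/(j+1)^2\rceil}$ and $R=\rho$.
\Loop\Comment{expansion}
\State $(\lambda^+,p)=\text{Slide}(\lambda,0,R,\tau R/128)$.
\State If $p>2\tau$, abandon the pass. Otherwise, if $p\le\tau R/128$, leave this loop.
\State Set $\lambda\gets\lambda^+$ and $R\gets4R$.
\EndLoop
\For{$t=1,2,\ldots$}\Comment{contraction}
\State Set $r_t=4^{-t}R$, \ $\sigma_t=\tau/2-2^{-t}\tau/4$ and $\delta_t=2^{-t}\tau r_t/128$.
\State $(\lambda^+,p)=\text{Slide}(\lambda,\sigma_t,r_t,\delta_t)$.
\State If $p>32\delta_t$, abandon the pass.
\State If $j\ge1$ and $r_t\le\rho$, go to the next level.
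\State If $j=0$, set $\lambda'=\text{Prune}(\lambda)$, and if $W(\lambda')\le\eps$, output $\lambda'$ and stop.
\State Set $\lambda\gets\lambda^+$.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Procedures of CGS-tr}\label{alg:sub}
\textbf{procedure} $(\lambda^+,p)=\text{Slide}(\lambda,\sigma,r,\delta)$, with $\Phi$, $h$ and $\cB$ as in \eqref{eq:sub}
\begin{enumerate}
\item Set $w=r\sqrt{\eps/\delta}$, \ $N=\lceil2^i(1+iw)\rceil$ and $\xi_0=\zeta_0=\lambda$.
\item For $k=1,\ldots,N$, set $\gamma_k=2/(k+1)$, $\eta_k=\delta(N+1)/(4k)$ and $\xi=\xi_{k-1}$, and compute
\[
z_k=(1-\gamma_k)\bar\zeta_{k-1}+\gamma_k\bar\xi,\quad
\xi_k=\text{CndG}(\nabla f(z_k),\xi,2\hL/k,\eta_k),\quad
\zeta_k=(1-\gamma_k)\zeta_{k-1}+\gamma_k\xi_k .
\]
As long as the inequality
\begin{align}\label{eq:ls}
f(\bar\zeta_k)\le f(z_k)+\ang{\nabla f(z_k),\bar\zeta_k-z_k}+\tfrac12\hL\norm{\bar\zeta_k-z_k}^2
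\end{align}
fails, set $\hL\gets2\hL$ and $\xi\gets(\xi+\lambda)/2$, and recompute $z_k$, $\xi_k$ and $\zeta_k$.
\item Let $\zeta$ minimize $\Phi$ among $\zeta_0,\ldots,\zeta_N$. Set $\lambda^+=\zeta$ if $\Phi(\lambda)-\Phi(\zeta)\ge\delta/2$, and $\lambda^+=\lambda$ otherwise. Return $\lambda^+$ and $p=\Phi(\lambda)-\Phi(\lambda^+)$.
\end{enumerate}
\textbf{procedure} $\text{CndG}(g,\xi,\beta,\eta)$. Set $\omega_0=\xi$, and for $s=0,1,\ldots$ do the following.
\begin{enumerate}
\item With $c_s=g+\beta(\bar\omega_s-\bar\xi)$, let $\pi_s$ minimize $\ang{c_s,\bar\pi}+h(\pi)$ over $\cB$, using Lemma \ref{lem:oracle}.
\item If $V_s:=\ang{c_s,\bar\omega_s-\bar\pi_s}+h(\omega_s)-h(\pi_s)\le\eta$, return $\omega_s$.
\item Set $\omega_{s+1}=(1-\alpha_s)\omega_s+\alpha_s\pi_s$, where $\alpha_s=\min\{1,V_s/(\beta\norm{\bar\pi_s-\bar\omega_s}^2)\}$ and $V_s/0=\infty$.
\end{enumerate}
\textbf{procedure} $\text{Prune}(\lambda)$. Set $g=\nabla f(\bar\lambda)$ and $v=\LO(g)$. Return a copy of $\lambda$ in which the weight of every atom $u$ with $\ang{g,u-v}>3\eps/4$ has been moved to $v$.
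\end{algorithm}

The estimate $\hL$ is shared by all calls and is never reset. To abandon a pass means to begin pass $i+1$ with the current $\lambda$. Every update $\lambda\gets\lambda^+$ lowers $F$ by at least $p\ge0$. We comment on the design and on the origin of its parts.

First, Slide is the CGS method of \cite{LZ} applied to \eqref{eq:sub}, with a monotone linesearch as in \cite{NO}. When $\hL$ doubles, we move the prox center halfway back to $\lambda$. This device is a form of the stabilization of mirror descent in \cite{FHPF}. It gives a guarantee in terms of the distance from $\bar\lambda$ instead of the diameter, which is what allows strong convexity to help.

Second, each step of CndG costs one linear optimization over $\X$. The step moves a limited weight from the worst atoms to a new one. This is the construction behind the local linear optimization oracle of Garber and Hazan \cite{GH}, to which we add the threshold $\sigma$.

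Third, the contraction loop is an inexact version of the iterative proof of Ekeland's variational principle \cite{Eke} in the metric $d$. The metric is chosen because a minimizer $\lambda$ of $F+\sigma d(\cdot,\lambda)$ has $W(\lambda)\le\sigma$. Each small increase of the penalty confines the next subproblem to a smaller ball, so the subproblems become geometrically cheaper. Recentered regularization with geometrically decreasing costs is used for gradient norms in \cite{AZ,LOZ}, there with Euclidean quadratic penalties.

Fourth, a pass tests the guess that $2^i$ is large enough, in the spirit of \cite{Nes13,LOZ}. It is abandoned when it sees more progress than a correct guess would allow. A pass can cost order $\kappa$ linear optimizations, so plain doubling would lose a logarithmic factor. The expansion loop prevents this: a large radius is reached only after $F$ has dropped in proportion to it.

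Finally, charging work to the drop in $F$ requires a bound on that drop. A full certificate at every level would provide one, but could take order $\log^2\kappa$ calls per pass. We therefore stop level $j\ge1$ at the radius $\rho$. The resulting partial certificate controls the drop during the next passes, whose number is of order $J/(j+1)^2$, and this turns out to be enough. The counter $J$ stands in for the unknown $\log\kappa$.

\section{Theoretical analysis}

Throughout, $C$ denotes an absolute constant that may change from line to line. We start with three technical lemmas on the subproblem \eqref{eq:sub}.

\begin{lemma}\label{lem:oracle}
Let $c\in\R^n$ and $v=\LO(c)$. Take the atoms $u$ of $\lambda$ with $\ang{c,u-v}>\sigma$ in decreasing order of $\ang{c,u}$. Move their weight to $v$ until a total of $r$ has been moved or none is left. The result minimizes $\ang{c,\bar\pi}+h(\pi)$ over $\cB$.
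\end{lemma}

\begin{proof}
For $\pi\in\cB$ let $a=(\lambda-\pi)_+$. Then $0\le a\le\lambda$, and both $a$ and $(\pi-\lambda)_+$ have total weight $d(\pi,\lambda)\le r$. By the choice of $v$,
\[
\ang{c,\bar\pi-\bar\lambda}+h(\pi)\ge-\sum_ua(u)\big(\ang{c,u-v}-\sigma\big).
\]
The greedy rule maximizes the sum subject to $0\le a\le\lambda$ and $\sum_ua(u)\le r$. The weight it produces lies in $\cB$ and attains equality.
\end{proof}

The next lemma is the standard inner bound of CGS \cite[Theorem 2.2(c)]{LZ}, with the term $h$ included.

\begin{lemma}\label{lem:cndg}
Let $D>0$ and $\xi\in\cB$. Then $\mathrm{CndG}(g,\xi,\beta,\eta)$ makes at most $4\lceil4\beta r^2D^2/\eta\rceil$ linear optimizations and returns $\omega\in\cB$ with
\begin{align}\label{eq:inner}
\ang{g+\beta(\bar\omega-\bar\xi),\bar\omega-\bar\pi}+h(\omega)-h(\pi)\le\eta,\quad\forall\pi\in\cB.
\end{align}
\end{lemma}

\begin{proof}
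Inequality \eqref{eq:inner} is the stopping test. Put $m=\lceil4\beta r^2D^2/\eta\rceil$, $q(\omega)=\ang{g,\bar\omega}+\frac\beta2\norm{\bar\omega-\bar\xi}^2+h(\omega)$ and $e_s=q(\omega_s)-\inf_\cB q$. Convexity gives $e_s\le V_s$, and \eqref{eq:dD} gives $\beta\norm{\bar\pi_s-\bar\omega_s}^2\le m\eta$. The step $\alpha_s$ minimizes $-\alpha V_s+\alpha^2\beta\norm{\bar\pi_s-\bar\omega_s}^2/2$ over $[0,1]$. Hence
\[
e_{s+1}\le e_s-\alpha V_s+\alpha^2m\eta/2,\quad\forall\alpha\in[0,1].
\]
With $\alpha=2/(s+2)$, induction yields $e_s\le2m\eta/(s+2)$ for $s\ge1$, so $e_{2m}\le\eta$. With $\alpha=1/m$, every step with $V_s>\eta$ lowers $e_s$ by more than $\eta/(2m)$. Thus fewer than $4m$ steps are taken before the test succeeds.
\end{proof}

We call $\lambda$ \emph{$(\sigma,\delta)$-stationary} if $F(\lambda)\le F(\pi)+\sigma d(\pi,\lambda)+\delta$ for all $\pi\in\cP$. Since $d\le1$, such a weight has $F(\lambda)-f^*\le\sigma+\delta$.

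\begin{lemma}\label{lem:eke}
Suppose that the center $\lambda$ of \eqref{eq:sub} is $(\sigma',\delta')$-stationary and that $(\sigma-\sigma')r\ge\delta'>0$. Then $\Phi(\lambda)-\inf_\cB\Phi\le\delta'$. Moreover, every $\lambda^+$ with $\Phi(\lambda^+)\le\inf_\cB\Phi+\delta''$ is $(\sigma,\delta'')$-stationary.
\end{lemma}

\begin{proof}
For all $\pi\in\cP$ we have $\Phi(\pi)\ge\Phi(\lambda)-\delta'+(\sigma-\sigma')d(\pi,\lambda)$. This proves the first claim. It also shows that $\Phi(\pi)\ge\Phi(\lambda)$ outside $\cB$, so $\inf_\cB\Phi=\inf_\cP\Phi$. Therefore, for all $\pi\in\cP$,
\[
F(\lambda^+)\le F(\pi)+\sigma\big(d(\pi,\lambda)-d(\lambda^+,\lambda)\big)+\delta''\le F(\pi)+\sigma d(\pi,\lambda^+)+\delta''.\qedhere
\]
\end{proof}

We turn to Algorithm \ref{alg:main}. At initialization, $\ang{\nabla f(y_0),v-x}\le0$ for all $x\in\X$, so
\[
G\le\norm{\nabla f(v)-\nabla f(y_0)}D\le LD^2 .
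\]
If $G\le\eps$, and in particular if $\kappa\le1$, the algorithm stops after two operations of each kind. From now on we assume $G>\eps$ and put
\[
\Lambda:=\log_2(2\kappa)\ge1 .
\]
Then $v\ne y_0$, $S\le\Lambda$, and initially $\eps/D^2<\hL\le L$. The test \eqref{eq:ls} can fail only if $\hL<L$. Hence
\begin{align}\label{eq:Lhat}
\hL\le2L\text{ at all times, and $\hL$ doubles at most $\Lambda$ times in the whole run.}
\end{align}
Since $F(\lambda)$ never increases, we also have $F(\lambda)-f^*\le G\le2^S\eps$ at all times.

\begin{proposition}\label{prop:slide}
Consider a call $(\lambda^+,p)=\mathrm{Slide}(\lambda,\sigma,r,\delta)$. Let $L_0$ and $L_N$ be the values of $\hL$ on entry and on exit, and let $b$ be the number of doublings in the call.
\begin{enumerate}
\item[(a)] $\Phi(\lambda^+)\le\Phi(\pi)+\delta+(2L_N/N^2)\norm{\bar\pi-\bar\lambda}^2$ for all $\pi\in\cB$.
\item[(b)] $\norm{\bar\lambda^+-\bar\lambda}^2\le2N^2p/L_0$.
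\item[(c)] The call makes at most $2(N+b)+1$ gradient evaluations and $4(N+b)+256\kappa w^2$ linear optimizations.
\end{enumerate}
\end{proposition}

\begin{proof}
All weights formed in the call lie in the convex set $\cB$. Fix $\pi\in\cB$, and write $x=\bar\pi$, $x_k=\bar\xi_k$ and $A_k=k(k+1)/2$. Let $L_k$ and $\tilde x_k$ be the values of $\hL$ and $\bar\xi$ when step $k$ is accepted. We have $\bar\zeta_k-z_k=\gamma_k(x_k-\tilde x_k)$. So \eqref{eq:ls} and the convexity of $f$ and $h$ give
\[
\Phi(\zeta_k)\le(1-\gamma_k)\Phi(\zeta_{k-1})+\gamma_k\big[f(z_k)+\ang{\nabla f(z_k),x_k-z_k}+h(\xi_k)\big]+\frac{L_k\gamma_k^2}{2}\norm{x_k-\tilde x_k}^2 .
\]
By \eqref{eq:inner} and the convexity of $f$, the bracket is at most
\[
\Phi(\pi)+\eta_k+\frac{L_k}{k}\big(\norm{x-\tilde x_k}^2-\norm{x-x_k}^2-\norm{x_k-\tilde x_k}^2\big).
\]
Multiply by $A_k$ and use $A_k\gamma_k=k$, $A_k(1-\gamma_k)=A_{k-1}$ and $k\gamma_k\le2$. We obtain
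\[
A_k\big(\Phi(\zeta_k)-\Phi(\pi)\big)+L_k\norm{x-x_k}^2\le A_{k-1}\big(\Phi(\zeta_{k-1})-\Phi(\pi)\big)+L_k\norm{x-\tilde x_k}^2+\frac{\delta(N+1)}4 .
\]
The backtracking rule gives $\tilde x_k=x_0+(L_{k-1}/L_k)(x_{k-1}-x_0)$, and hence
\[
L_k\norm{x-\tilde x_k}^2\le L_{k-1}\norm{x-x_{k-1}}^2+(L_k-L_{k-1})\norm{x-x_0}^2 .
\]
Summing, we find for $1\le k\le N$ that
\begin{align}\label{eq:rec}
A_k\big(\Phi(\zeta_k)-\Phi(\pi)\big)+L_k\norm{x-x_k}^2\le L_k\norm{x-x_0}^2+\delta A_N/2 .
\end{align}
Part (a) follows from the case $k=N$, because $\Phi(\lambda^+)\le\Phi(\zeta_N)+\delta/2$.

For (b) we may assume $\lambda^+\ne\lambda$. Then $p\ge\delta/2$ and $\Phi(\lambda)-\Phi(\zeta_k)\le p$ for all $k$. With $\pi=\lambda$, inequality \eqref{eq:rec} gives $L_0\norm{x_k-x_0}^2\le2A_Np\le2N^2p$. The claim follows since $\bar\lambda^+$ is a convex combination of $x_1,\ldots,x_N$.

For (c), there are $N+b$ trials, each evaluating $f$ at two points, and one more evaluation gives $F(\lambda)$. By Lemma \ref{lem:cndg}, a trial makes at most $4+128\hL r^2D^2/(\delta(N+1))$ linear optimizations. The values of $\hL$ sum to at most $2LN$ over the accepted trials. Over the rejected trials they are below $L$ and double each time, so they sum to at most $2L$. Finally, $Lr^2D^2/\delta=\kappa w^2$.
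\end{proof}

The next lemma holds for every pass, however small its index. Let $R_{ij}$ be the last value of $R$ at level $j$ of pass $i$, and let $E_{ij}$ be the decrease of $F(\lambda)$ during that level. Both are zero if the level is not reached.

\begin{lemma}\label{lem:any}
At level $j$ of pass $i$ the following hold.
\begin{enumerate}
\item[(a)] $R_{ij}\le256$ and $R_{ij}\le\rho+512E_{ij}/\tau$.
\item[(b)] If $j\ge1$ and the algorithm goes on to the next level, then at that moment
\begin{align}\label{eq:partial}
F(\lambda)\le F(\pi)+\tau+2\hL\rho\,4^{-i}\norm{\bar\pi-\bar\lambda}^2,\quad\forall\pi\in\cP.
\end{align}
\item[(c)] If $j=0$, the contraction loop ends no later than the first $t$ with $r_t\le1/(16\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The radius $R$ is an integer power of $4$, and initially $R=\rho\le1$. It is increased only when $\tau R/128<p\le2\tau$, which forces $R\le64$. If $R_{ij}>\rho$, the call with radius $R_{ij}/4$ lowered $F$ by more than $\tau R_{ij}/512$. This proves (a).

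Consider a contraction step at which the pass is not abandoned, and write $r=r_t$. We have $p\le32\delta_t$, $\delta_t\le\tau r/256$, $\sigma_t\le\tau/2$ and $N\ge2^i$. So Proposition \ref{prop:slide}(a) gives
\begin{align}\label{eq:noprog}
F(\lambda)\le F(\pi')+\Big(\frac12+\frac{33}{256}\Big)\tau r+2\hL\,4^{-i}\norm{\bar\pi'-\bar\lambda}^2\quad\text{whenever }d(\pi',\lambda)\le r .
\end{align}
In (b) we have $r\le\rho\le1$, and $\lambda$ is not updated in the last step. Take $\pi'=(1-r)\lambda+r\pi$, use the convexity of $F$, and divide by $r$. This gives \eqref{eq:partial}.

In (c) we have $\tau=\eps$. Suppose that $LD^2r\le\eps/16$ and that the pass is not abandoned at this step. Let $g$ and $v$ be as in $\mathrm{Prune}(\lambda)$. We claim that Prune moves a weight smaller than $r$. If not, form $\pi'$ by moving exactly $r$ of that weight to $v$. By \eqref{eq:L} and \eqref{eq:dD},
\[
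F(\pi')\le F(\lambda)-\tfrac34\eps r+\tfrac12LD^2r^2 .
\]
Since $2\hL\,4^{-i}\le L$, inequality \eqref{eq:noprog} then yields $\frac14\eps\le\frac{33}{256}\eps+\frac32LD^2r\le\frac{57}{256}\eps$, which is false. So the claim holds, and $\norm{\nabla f(\bar\lambda')-g}\le LDr$. Every atom $u$ of $\lambda'$ satisfies $\ang{g,u-x}\le\ang{g,u-v}\le3\eps/4$ for all $x\in\X$. Therefore $W(\lambda')\le3\eps/4+LD^2r\le\eps$, and the algorithm stops.
\end{proof}

In particular, every pass is finite, and it either is abandoned or stops the algorithm. We now show that a pass with a large index cannot be abandoned. For $\mu>0$ and $\Delta\in(0,\infty]$, consider the condition
\begin{align}\label{eq:sc}
f-\tfrac\mu2\norm{\cdot}^2\text{ is convex on }\X_\Delta:=\{x\in\X:f(x)\le f^*+\Delta\}.
\end{align}
When $D>0$, the set $\X_\Delta$ contains a nontrivial segment, so \eqref{eq:sc} implies $\mu\le L$.

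\begin{lemma}\label{lem:good}
Pass $i$ is not abandoned if $i2^i\ge2\sqrt\kappa$. It is also not abandoned if \eqref{eq:sc} holds and $4^i\ge2^{18}(L/\mu+LD^2/\Delta)$.
\end{lemma}

\begin{proof}
We show that a level entered with $F(\lambda)-f^*\le2\tau$ does not abandon the pass and, if $j\ge1$, is left with $F(\lambda)-f^*\le\tau$. The entry condition holds at level $S$, so the lemma follows by induction over the levels.

For a call to Slide in such a level, put $e=\Phi(\lambda)-\inf_\cB\Phi$ and $e^+=e-p=\Phi(\lambda^+)-\inf_\cB\Phi\ge0$. We first prove that
\begin{align}\label{eq:contract}
e^+\le2\delta+e/16 .
\end{align}
If $N^2\ge4Lr^2D^2/\delta$, then Proposition \ref{prop:slide}(a), \eqref{eq:dD} and \eqref{eq:Lhat} give $e^+\le2\delta$. This covers the first hypothesis, under which $N\ge i2^iw\ge2\sqrt\kappa\,w$. It also covers the second hypothesis when $2\tau>\Delta$, because every call has $r^2/\delta\le128R/\tau\le2^{15}/\tau$.

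It remains to treat the second hypothesis when $2\tau\le\Delta$. Let $\pi\in\cB$ satisfy $\Phi(\pi)\le\Phi(\lambda)$. Then $\bar\lambda,\bar\pi\in\X_\Delta$, and \eqref{eq:sc} gives
\[
\inf_\cB\Phi\le\Phi\Big(\frac{\lambda+\pi}2\Big)\le\Phi(\lambda)-\frac\mu8\norm{\bar\pi-\bar\lambda}^2 .
\]
Thus $\norm{\bar\pi-\bar\lambda}^2\le8e/\mu$. Taking the infimum over such $\pi$ in Proposition \ref{prop:slide}(a), we get $e^+\le\delta+32Le/(\mu N^2)\le\delta+e/16$. This proves \eqref{eq:contract}.

During expansion, $p\le F(\lambda)-f^*\le2\tau$, so the pass is not abandoned. Let $R$ be the final radius, and put $\sigma_0=\tau/4$ and $\delta_0=\tau R/128$. The last expansion call has $p\le\delta_0$. By \eqref{eq:contract}, $e\le3\delta_0+e/16$, so $e\le4\delta_0$. That is, $F(\lambda)-F(\pi)\le4\delta_0$ whenever $d(\pi,\lambda)\le R$. If $d(\pi,\lambda)>R$, we apply this to the point at distance $R$ from $\lambda$ on the segment to $\pi$. Convexity then gives $F(\lambda)-F(\pi)\le4\delta_0d(\pi,\lambda)/R\le\sigma_0d(\pi,\lambda)$. Hence $\lambda$ is $(\sigma_0,4\delta_0)$-stationary.

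Suppose that contraction step $t$ starts from a $(\sigma_{t-1},4\delta_{t-1})$-stationary weight. The parameters satisfy
\[
(\sigma_t-\sigma_{t-1})r_t=32\delta_t=4\delta_{t-1}.
\]
Lemma \ref{lem:eke} gives $p\le e\le32\delta_t$, so the pass is not abandoned. By \eqref{eq:contract} we have $e^+\le4\delta_t$, and by Lemma \ref{lem:eke} again, $\lambda^+$ is $(\sigma_t,4\delta_t)$-stationary. So the supposition holds at every step. If the level is left at step $t$, then $r_t\le1$ and $F(\lambda)-f^*\le\sigma_{t-1}+32\delta_t\le\tau/2+\tau/8\le\tau$.
\end{proof}

The algorithm therefore stops. Let $I$ be the index of its last pass. The first condition of Lemma \ref{lem:good} holds for $i=\lceil1+\frac12\log_2\kappa\rceil$, so
\begin{align}\label{eq:I}
I\le2\Lambda\quad\text{and}\quad2^I\le4\sqrt\kappa .
\end{align}

\begin{lemma}\label{lem:cost}
Pass $i$ makes at most $C\Lambda$ calls to Slide, and their values of $N$ sum to at most $C2^i\Lambda$. It uses at most $C2^i\Lambda$ gradient evaluations and at most
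\begin{align}\label{eq:passcost}
C2^i\Lambda+C\kappa\sum_{j=0}^S2^{-j}R_{ij}
\end{align}
linear optimizations.
\end{lemma}

\begin{proof}
Let $T_i$ and $J_i$ be the values of $T$ and $J$ at the start of pass $i$. By Lemma \ref{lem:any}(a), each expansion loop, and each contraction loop with $j\ge1$, makes at most $\lceil J_i/(j+1)^2\rceil+5$ calls. By Lemma \ref{lem:any}(c), the contraction loop at level $0$ makes at most $7\Lambda$ calls. Since $S\le\Lambda$, the pass makes at most $C(J_i+\Lambda)$ calls.

At level $j$, an expansion call with radius $R$ has $w^2=128\cdot2^{-j}R$, and contraction step $t$ has $w^2=128\cdot2^{-j-t}R_{ij}$. Summing geometric series over the calls of the pass, we obtain
\[
\sum w^2\le C\sum_{j=0}^S2^{-j}R_{ij}\le C,\qquad\sum w\le C\sum_{j=0}^S\sqrt{2^{-j}R_{ij}}\le C .
\]
With $i\le2\Lambda$, this gives $\sum N\le C2^i(J_i+\Lambda)$. Pruning and the stopping test add at most two operations of each kind per call. By Proposition \ref{prop:slide}(c) and \eqref{eq:Lhat}, all claims of the lemma thus hold with $J_i+\Lambda$ in place of $\Lambda$.

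It remains to show that $J_i\le C\Lambda$. By what we just proved and \eqref{eq:I}, pass $i$ makes at most $C\kappa(J_i+\Lambda)$ linear optimizations. The sequence $J_i$ is nondecreasing, and $J_i\le C\sqrt{T_i}$. Hence $T_i\le C\kappa\Lambda(J_i+\Lambda)\le C\kappa\Lambda^2\sqrt{T_i}$. It follows that $T_i\le C\kappa^2\Lambda^4$ and $J_i\le C\Lambda$.
\end{proof}

Using only $R_{ij}\le256$ in \eqref{eq:passcost} would give $\MO(\kappa I)$ linear optimizations. The following lemma removes the factor $I$. We call pass $i$ \emph{late} if $T_i\ge\kappa$. A late pass has $J_i\ge\Lambda$, and all passes after it are late.

\begin{lemma}\label{lem:amort}
For every level $j$ we have $\sum_{i\text{ late}}R_{ij}\le C(j+2)^4$.
\end{lemma}

\begin{proof}
Let $C_0\ge1$ be an absolute constant to be fixed below. If $\Lambda\le C_0(j+2)^4$, the claim follows from $R_{ij}\le256$ and $I\le2\Lambda$. Otherwise, put
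\[
H:=\Lambda/(j+2)^2\ge\sqrt{C_0\Lambda},\qquad\tau_j:=2^j\eps .
\]
In every late pass, the values of $\rho$ at levels $j$ and $j+1$ are at most $4^{-H}$.

We cover the late passes that reach level $j$ by blocks. Let $a$ be the first such pass not yet covered, and let its block consist of the passes $i$ with $a\le i\le\min\{a+H/2,I\}$. There are at most $1+2I/H\le1+4(j+2)^2$ blocks.

Fix a block. Let $\lambda^\circ$ and $L^\circ$ be the values of $\lambda$ and $\hL$ when pass $a$ enters level $j$. Let $\lambda^\bullet$ be the value of $\lambda$ at the end of the block, and put $E=F(\lambda^\circ)-F(\lambda^\bullet)$. The values $E_{ij}$ in the block sum to at most $E$. We claim that
\begin{align}\label{eq:block}
E\le4\tau_j .
\end{align}
If $j=S$, then $E\le G\le\tau_j$. If $j<S$, then \eqref{eq:partial} for level $j+1$ of pass $a$ gives
\begin{align}\label{eq:E}
E\le2\tau_j+2L^\circ4^{-H}4^{-a}\norm{\bar\lambda^\bullet-\bar\lambda^\circ}^2 .
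\end{align}
By Lemma \ref{lem:cost} and \eqref{eq:I}, at most $C\Lambda^2$ updates lead from $\lambda^\circ$ to $\lambda^\bullet$. Each comes from a call with $N\le C\Lambda2^{a+H/2}$ that is entered with $\hL\ge L^\circ$. The values $p$ of these updates sum to at most $E$. Proposition \ref{prop:slide}(b) and the Cauchy--Schwarz inequality now give
\[
\norm{\bar\lambda^\bullet-\bar\lambda^\circ}^2\le C_1\Lambda^4\,4^a\,2^H\,E/L^\circ ,
\]
where the absolute constant $C_1\ge1$ does not depend on $C_0$. So \eqref{eq:E} becomes $E\le2\tau_j+2C_1\Lambda^42^{-H}E$. We fix $C_0$ so large that $2C_1\Lambda^42^{-\sqrt{C_0\Lambda}}\le1/2$ for all $\Lambda\ge1$. This proves \eqref{eq:block}, and it also gives $I4^{-H}\le1$. By Lemma \ref{lem:any}(a),
\[
\sum_{i\text{ late}}R_{ij}\le I4^{-H}+2048\big(1+4(j+2)^2\big)\le C(j+2)^2 .\qedhere
\]
\end{proof}

We can now state and prove the main result.

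\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\X$ be compact and convex, let $f$ be convex and satisfy \eqref{eq:L}, and let $\kappa=LD^2/\eps\ge1$. From any $y_0\in\X$, Algorithm \ref{alg:main} stops and outputs a convex combination of points returned by $\LO$ whose strong Wolfe gap is at most $\eps$. Its numbers of gradient evaluations and linear optimizations satisfy
\begin{align}\label{eq:main1}
N_{grad}\le C\sqrt{\frac{LD^2}{\eps}}\quad\text{and}\quad N_{lin}\le C\,\frac{LD^2}{\eps}.
\end{align}
Moreover, for every pair $(\mu,\Delta)$ that satisfies \eqref{eq:sc}, the same run has
\begin{align}\label{eq:main2}
N_{grad}\le C\sqrt{\frac L\mu+\frac{LD^2}\Delta}\ \log_2\frac{2LD^2}{\eps}.
\end{align}
\end{theorem}

\begin{proof}
We have seen that the algorithm stops, and that the bounds hold if $G\le\eps$. The stopping tests guarantee $W\le\eps$, and atoms are created only by calls to $\LO$.

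Let $G>\eps$. Lemma \ref{lem:cost} gives $N_{grad}\le C2^I\Lambda$. If $I\le1+\Lambda/4$, then $2^I\Lambda\le2(2\kappa)^{1/4}\Lambda\le C\sqrt\kappa$. Otherwise pass $I-1$ was abandoned, so Lemma \ref{lem:good} gives $(I-1)2^{I-1}<2\sqrt\kappa$, and hence $2^I\Lambda\le16\sqrt\kappa$. This proves the first bound in \eqref{eq:main1}.

Under \eqref{eq:sc}, Lemma \ref{lem:good} shows that either $I=1$ or $4^{I-1}<2^{18}(L/\mu+LD^2/\Delta)$. Since $L/\mu\ge1$, we obtain \eqref{eq:main2} in both cases.

We turn to $N_{lin}$. If some pass is not late, fewer than $\kappa$ linear optimizations precede the last such pass. By \eqref{eq:passcost} and $R_{ij}\le256$, that pass adds at most $C(2^I\Lambda+\kappa)$. By \eqref{eq:passcost} and Lemma \ref{lem:amort}, the late passes together make at most
\[
C2^I\Lambda+C\kappa\sum_{j\ge0}2^{-j}(j+2)^4
\]
linear optimizations. Since $2^I\Lambda\le C\sqrt\kappa$, the total, including initialization, is at most $C\kappa$.
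\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge1$. The point $y$ represented by the output of Algorithm \ref{alg:main} satisfies $f(y)-f^*\le\eps$, and it is computed with $\MO(\kappa)$ linear optimizations.
\begin{enumerate}
\item[(a)] If $f$ is $\mu$-strongly convex on $\X$, then $N_{grad}=\MO(\sqrt{L/\mu}\log(2\kappa))$.
\item[(b)] If $f$ is twice continuously differentiable near a solution $x^*$ of \eqref{eq:problem} and $\nabla^2f(x^*)\succ0$, then $N_{grad}=\MO(\log(1/\eps))$ as $\eps\to0$, with a constant that depends on $f$ and $\X$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:gaps} and \eqref{eq:main1}, and (a) is the case $\Delta=\infty$ of \eqref{eq:main2}. In (b), $f$ is strongly convex on a ball around $x^*$, so $x^*$ is the only solution. By compactness, that ball contains $\X_\Delta$ for some $\Delta>0$, and \eqref{eq:main2} applies.
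\end{proof}

We close with three comments. First, the bounds are optimal up to constants in high dimension, even for the objective error. By \eqref{eq:simplex}, a method whose output is a convex combination of points returned by $\LO$ needs $\Omega(\kappa)$ linear optimizations, even when $\mu=L$. On a Euclidean ball, deterministic methods need $\Omega(\sqrt\kappa)$ gradient evaluations for convex objectives. For $\mu$-strongly convex objectives with $L\ge2\mu$ they need $\Omega(\sqrt{L/\mu}\log(\mu D^2/(8\eps)))$ \cite{NY,Nes04}. The latter matches Corollary \ref{cor}(a) once $\eps\le\mu^2D^2/(64L)$.

Second, Theorem \ref{thm:main} contains the complexity orders of \cite[Corollary 1]{NO} under the same assumptions on $f$ and $\X$. The factors that measure the quality of the initial guesses are gone. Our counts include all rejected trials, abandoned passes and stopping tests, and $f$ is evaluated only at feasible points.

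Finally, the result concerns oracle complexity. Like away-step methods, CGS-tr stores its atoms, of which there are at most $N_{lin}$, and scans them at each linear optimization. The absolute constants in the proofs are large, and we report no numerical experiments. We have not treated H\"older continuous gradients, and we do not know whether strong convexity in \eqref{eq:sc} can be weakened to quadratic growth.

\end{document}
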